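\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\tE}{\tilde{\mathbb{E}}}
\newcommand{\tP}{\tilde{P}}
\newcommand{\sfD}{\mathsf{D}}
\newcommand{\fb}{\mathrm{fb}}
\newcommand{\dle}{\mathrel{\dot{\leq}}}
\newcommand{\dge}{\mathrel{\dot{\geq}}}

\begin{document}

\title{The Strong Converse Exponent for Testing Against Independence Over a Noisy Channel with a Memoryless Privacy Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
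We consider testing against independence over a discrete memoryless channel, where the source first passes through a memoryless privacy mechanism. All alphabets are finite and the detector may randomize. Zhou and Cao (2020) proved that the probability of correct detection vanishes when the type-II error exponent exceeds the privacy-utility tradeoff. We determine the exact exponential rate at which it vanishes, with a converse that holds at each blocklength without a remainder term. The exponent is single-letter for every channel with binary input or binary output, for factorizable channels such as noiseless and erasure channels, and for every channel when feedback is available. Feedback can strictly reduce the exponent. For an arbitrary channel without feedback, our formula is single-letter in the source and regularized in the channel, and it lies between two single-letter bounds whose ratio is at most $3/2$. The regularization cannot be dropped: approximating the exponent for all channels is at least as hard as approximating the Shannon capacity of a graph.
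\end{abstract}

\begin{IEEEkeywords}
Strong converse exponent, distributed hypothesis testing, information leakage, noisy channel, feedback
\end{IEEEkeywords}

\section{Introduction}

In a test between two product distributions, the best type-II error exponent is the same for every fixed bound $\varepsilon\in(0,1)$ on the type-I error probability. If a larger exponent is demanded, the probability of correctly accepting the first hypothesis tends to zero exponentially fast. The rate of this decay is the \emph{strong converse exponent}, found by Han and Kobayashi~\cite{hk}. Nakagawa and Kanaya~\cite{nk} showed that randomized tests are needed when the demanded exponent is large.

Less is known when the observations are distributed. For testing against independence, Ahlswede and Csisz\'ar~\cite{ac} found the optimal type-II exponent over a rate-limited noiseless link and proved a strong converse. Sreekumar and G\"und\"uz extended these results to a noisy channel~\cite{sg,sg2}, and Gilani \emph{et al.}~\cite{gilani} added a privacy mechanism to the noiseless model. Zhou and Cao~\cite{zc} combined the two settings. Their main theorem is a non-asymptotic upper bound on the privacy-utility tradeoff (PUT), which implies a strong converse for every channel and every bandwidth expansion ratio.

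For noiseless links, the strong converse has been sharpened to a square-root remainder~\cite{lhv} and to exponentially strong statements for multi-hop networks~\cite{hws}. Exact strong converse exponents are known in related coding problems: channel coding~\cite{dk}, source coding with a helper~\cite{takeuchi}, and information bottleneck source coding~\cite{wj}. For testing over a noisy channel, achievable tradeoffs have been derived in the opposite regime, where both error probabilities vanish~\cite{wkw}. To our knowledge, the strong converse exponent of this problem has not been determined, even without a privacy constraint.

Our main contribution is this exponent for the model of \cite{zc}, with randomized detectors allowed. It is single-letter when the channel matrix has rank at most two, when the channel is factorizable, and, for every channel, when there is feedback. For the remaining channels our exact formula is regularized over channel uses. We bound it within a factor $3/2$ by single-letter expressions and show that the regularization is sometimes necessary.

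The difficulty lies in the channel. In channel coding, the converse may compare the channel output with any convenient distribution. Here the alternative hypothesis involves the \emph{actual} output distribution of the code, which must be bounded from below on exponentially rare outputs. The change of measure method of Tyagi and Watanabe~\cite{tw}, followed by the usual single-letterization, gives a bound that turns out to be exact with feedback. Without feedback that bound is loose, already for the binary symmetric channel. We close the gap for binary-input channels by erasing and resampling the output symbols with suitably chosen probabilities.

Section~\ref{sec:pf} formulates the problem and Section~\ref{sec:main} states the results. Section~\ref{sec:proof} proves the converse, and Section~\ref{sec:conc} concludes. The coding scheme and the remaining proofs are in the appendices.

\section{Problem Formulation}
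\label{sec:pf}

\subsection*{Notation}
Alphabets are finite and logarithms are natural. We write $[n]=\{1,\ldots,n\}$ and $|x|^+=\max\{x,0\}$. The binary entropy and binary divergence are $h$ and $D_{\rm b}$. For an input distribution $p$ and a channel $K$, the joint distribution is $p\times K$ and the output distribution is $pK$. Cascades of channels are written from left to right, and $K^\ell$ denotes $\ell$ independent uses of $K$. The second argument of $D(\cdot\|\cdot)$ may be any non-negative measure. Finally, $a_k\dle b_k$ means $a_k\leq e^{o(k)}b_k$, and $\dge$ and $\doteq$ are defined accordingly.

\subsection{Problem Setting}
Fix a distribution $P_{UV}$, an alphabet $\calZ$, and a channel $K=P_{Y|X}$ with capacity $C$ and $|\calX|\geq2$. Also fix a leakage level $L\geq0$ and a bandwidth expansion ratio $\tau>0$. Throughout, $k\geq1/\tau$ and $n=\lfloor\tau k\rfloor$. The transmitter observes $U^k$, the detector observes $V^k$, and the hypotheses are
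\[
\mathrm{H}_1:(U^k,V^k)\sim P_{UV}^k,\qquad \mathrm{H}_2:(U^k,V^k)\sim P_U^kP_V^k .
\]

\begin{definition}
A protocol consists of
\begin{enumerate}
\item a privacy mechanism $P_{Z|U}$ with $I(U;Z)\leq L$, applied to each symbol of $U^k$ to produce $Z^k$;
\item a possibly stochastic encoder that maps $Z^k$ to $X^n$, which is sent over $K^n$ and received as $Y^n$;
\item a detector $\phi:\calY^n\times\calV^k\to[0,1]$, which declares $\mathrm{H}_1$ with probability $\phi(Y^n,V^k)$.
\end{enumerate}
In a protocol with feedback, $X_i$ may also depend on $Y^{i-1}$.
\end{definition}

The error probabilities are $\beta_1=1-\bbE[\phi\,|\,\mathrm{H}_1]$ and $\beta_2=\bbE[\phi\,|\,\mathrm{H}_2]$. The detectors in \cite{zc} are deterministic, so our converse results apply to them. Our coding scheme uses randomization only to multiply a deterministic test by a constant.

\subsection{Definition of the Strong Converse Exponent}
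The PUT $E^*(k,\tau,L,\varepsilon)$ is the supremum of all $E$ for which some protocol has $\beta_1\leq\varepsilon$ and $\beta_2\leq e^{-kE}$. By \cite[Theorems 1 and 2]{zc}, for each $\varepsilon\in(0,1)$ it converges to
\begin{equation}
E_0:=\max\{I(W;V):\ V-U-Z-W,\ I(U;Z)\leq L,\ I(Z;W)\leq\tau C\}.\label{E0}
\end{equation}
Here $W$ may have any finite alphabet, and $|\calZ|+1$ values suffice. For $E\geq0$, define
\begin{equation}
F^*(k,E):=\inf\Big\{-\frac1k\log(1-\beta_1):\ \text{protocols with }\beta_2\leq e^{-kE}\Big\}.
\end{equation}
Define $F^*_\fb(k,E)$ in the same way for protocols with feedback. The strong converse exponents are the limits of these quantities as $k\to\infty$.

\section{Main Results}
\label{sec:main}

\subsection{Achievability}
A \emph{source law} consists of a mechanism $P_{Z|U}$ with $I(U;Z)\leq L$, which induces $P_{ZV}$, and a distribution $Q_{WZV}$ with $Q_{ZV}\ll P_{ZV}$. Its parameters are
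\begin{align}
r&:=D(Q_Z\|P_Z), & a&:=D(Q_{Z|W}\|P_Z|Q_W)=r+I_Q(W;Z),\\
b&:=D(Q_{V|W}\|P_V|Q_W), & d&:=D(Q_{V|WZ}\|P_{V|Z}|Q_{WZ}).
\end{align}
Data processing gives $b\leq a+d$.

A \emph{channel law} consists of a distribution $T_{SXY}$ under which $K(Y|X)>0$ almost surely, and an \emph{idle input} $x_0(s)\in\calX$ for each value $s$ of the time-sharing variable $S$. Its parameters are
\begin{align}
\delta&:=D(T_{Y|SX}\|K|T_{SX}),\\
j&:=I_T(X;Y|S)-\delta=H_T(Y|S)+\bbE_T[\log K(Y|X)],\label{def:j}\\
\gamma&:=\sum_{s:T_S(s)>0}T_S(s)\,D\big(T_{Y|S=s}\|K(\cdot|x_0(s))\big)\in[0,\infty],\\
\hat\delta&:=\min\big\{D(\hat T_{Y|SX}\|K|T_{SX}):\ \hat T_{SX}=T_{SX},\ \hat T_{SY}=T_{SY}\big\},\label{def:hat}\\
\Delta&:=\delta-\hat\delta\in[0,\delta].
\end{align}
For a source law and a channel law, let
\begin{equation}
\Phi:=d+\max\Big\{r+\tau\delta,\ \ E-b,\ \ E-b+a-\tau(j+\gamma),\ \ \frac{E-b+a-\tau(j-\Delta)}{2}\Big\}.\label{Phi}
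\end{equation}
Let $\Phi_\fb$ be the same expression with $\Delta$ replaced by $0$. Taking infima over both laws, define
\begin{equation}
F_1(E;K,\tau):=\inf\Phi,\qquad F_\fb(E;K,\tau):=\inf\Phi_\fb,\qquad F_\infty(E;K,\tau):=\inf_{\ell\geq1}F_1(E;K^\ell,\tau/\ell).
\end{equation}
We omit $(K,\tau)$ when they are clear. The quantities $(Q_Z,a,b,d)$ are averages over $W$, and $(\delta,j,\gamma,\Delta)$ are averages over $S$. By Carath\'eodory's theorem, $|\calZ|+3$ values of $W$ and five values of $S$ suffice. Thus $F_1$ and $F_\fb$ are single-letter expressions.

\begin{theorem}\label{thm:ach}
For every $P_{UV}$, $K$, $\tau>0$, $L\geq0$ and $E\geq0$,
\begin{equation}
\limsup_{k\to\infty}F^*(k,E)\leq F_\infty(E),\qquad \limsup_{k\to\infty}F^*_\fb(k,E)\leq F_\fb(E).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:ach}. The transmitter quantizes a rare set of sequences $Z^k$ and sends idle inputs for all others. The first term in the maximum in \eqref{Phi} is the cost of the required behavior of $Z^k$ and of the channel. The other three terms control false acceptance of a codeword when the transmitter sent, respectively, that codeword, the idle inputs, or a different codeword. The idle inputs play the role of the special message of Borade, Nakibo\u{g}lu and Zheng~\cite{bnz}, which was used for hypothesis testing in \cite{sg,sw,wkw}.

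\subsection{Converse and Discussions}
Call $K$ \emph{factorizable} if there are positive functions $A$ and $B$ such that $K(y|x)=A(x)B(y)$ whenever $K(y|x)>0$. This class appears in \cite{cn}. It contains the noiseless channels, the erasure channels and the Z-channel. Our main result is the following.

\begin{theorem}\label{thm:main}
For every $P_{UV}$, $\tau>0$, $L\geq0$ and $E\geq0$, the following claims hold.
\begin{enumerate}
\item For every channel and every $k\geq1/\tau$,
\begin{equation}
F^*(k,E)\geq F_\infty(E),\qquad F^*_\fb(k,E)\geq F_\fb(E).
\end{equation}
Hence $\lim_kF^*(k,E)=F_\infty(E)$ and $\lim_kF^*_\fb(k,E)=F_\fb(E)$.
\item If the matrix $K$ has rank at most two, in particular if $|\calX|=2$ or $|\calY|=2$, then $F_\infty(E)=F_1(E)$.
\item If $K$ is factorizable, then $F_\infty(E)=F_1(E)=F_\fb(E)$.
\item For every channel, $F_\fb(E)\leq F_\infty(E)\leq F_1(E)\leq\frac32F_\fb(E)$.
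\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proof}. The next corollary, proved in Appendix~\ref{app:cor}, restates part of the theorem in terms of the PUT.

\begin{corollary}\label{cor}
For every channel, each of $F_\infty(E)$ and $F_\fb(E)$ is positive if and only if $E>E_0$. Moreover, for all $k\geq1/\tau$ and $\varepsilon\in(0,1)$, with or without feedback,
\begin{equation}
E^*(k,\tau,L,\varepsilon)\leq E_0+A_0\sqrt{\frac1k\log\frac1{1-\varepsilon}}+\frac7k\log\frac1{1-\varepsilon},\label{put}
\end{equation}
where $A_0:=3\big(\sqrt{|\calV|}+\sqrt{|\calZ|}+\sqrt{\tau|\calY|}\big)$.
\end{corollary}

Corollary~\ref{cor} recovers the strong converse in \cite[Theorem 2]{zc}. The remainder in that theorem is at least of order $k^{-1/3}$, whereas \eqref{put} has the order $k^{-1/2}$ obtained for noiseless links in \cite{lhv}. The principal gain is that the exponents in Theorem~\ref{thm:main} are attained, so they cannot be improved at any value of $E$.

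Claim 2) covers the binary symmetric channel (BSC) used in the numerical example of \cite{zc}, for any source and leakage level. Taking $|\calZ|\geq|\mathcal{U}|$ and $L\geq H(U)$ removes the privacy constraint and gives the setting of \cite{sg2}. Claim 3) covers testing against independence over a noiseless link of rate $R=\tau\log|\calX|$, as in \cite{ac} and the memoryless case of \cite{gilani}. There the uniform input is optimal, and the exponent is
\[
\inf\Big[d+\max\Big\{r,\ E-b,\ \frac{E-b+a-R}{2}\Big\}\Big],
\]
with the infimum taken over source laws.

\subsection{Illustration via a Binary Example}
\label{sec:ex}
Let $U=V$ be a uniform bit, and take $|\calZ|=2$, $L=\log2$ and $\tau=1$. Let $K$ be a BSC with crossover probability $p\in(0,1/2)$. For $s\in(0,1]$, put
\[
z_s:=p^{1+s}+(1-p)^{1+s},\qquad t:=p^{1+s}/z_s,\qquad I_t:=\log2-h(t),\qquad D_t:=D_{\rm b}(t\|p).
\]
Appendix~\ref{app:ex} shows that
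\begin{align}
F_\infty(E)&\geq D_t+\frac{s}{1+s}(E-I_t)\quad\text{for all }E\geq0,\text{ with equality at }E=I_t,\label{ex1}\\
F_\fb(E)&\leq D_t\quad\text{at }E=I_t+\min\{D_t,D_{\rm b}(1/2\|p)\}.\label{ex2}
\end{align}
Feedback therefore strictly reduces the exponent at the value of $E$ in \eqref{ex2}. In channel coding, by contrast, feedback has no effect on the strong converse exponent~\cite{ck82}.

\subsection{Necessity of the Regularization}
For a graph $G$, let $\alpha(G)$ be its independence number and $G^{\boxtimes\ell}$ its $\ell$-th strong power. Its Shannon capacity~\cite{shannon} is $\Theta(G)=\sup_\ell\alpha(G^{\boxtimes\ell})^{1/\ell}$.

\begin{proposition}\label{prop}
Let $G$ be a non-complete graph on $m$ vertices and let $\eta\in(0,1/2]$. There are an explicit instance $(P_{UV},\calZ,K,\tau,L,E)$ and an explicit constant $\delta_0$ such that
\begin{equation}
\Big|2F_\infty(E)-2\delta_0-\log\frac{m}{\Theta(G)}\Big|\leq\eta,\qquad \Big|2F_1(E)-2\delta_0-\log\frac{m}{\alpha(G)}\Big|\leq\eta.
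\end{equation}
\end{proposition}

The construction is in Appendix~\ref{app:graph}. The pentagon has $\alpha=2$ and $\Theta\geq\sqrt5$, so $\eta=1/20$ gives $F_\infty(E)<F_1(E)$. Thus Claim 2) does not extend to all channels. Moreover, an algorithm that approximates the strong converse exponent to any precision for all channels would do the same for $\Theta(G)$.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

\subsection{Construct the Tilted Distribution}
Fix a protocol, with or without feedback, such that $\beta_2\leq e^{-kE}$ and $1-\beta_1=e^{-kc}>0$. A stochastic encoder is a finite mixture of deterministic ones. We may therefore assume that $X_i$ is a function of $(M,Y^{i-1})$, where $M=(Z^k,\Omega)$ and $\Omega$ is finite and independent of $(Z^k,V^k)$. Without feedback, $X^n$ is a function of $M$.

Under $\mathrm{H}_1$, the distribution of $(M,Y^n,V^k)$ is $P=P_MP_{Y^n|M}P_{V|Z}^k$, where $P_{Y^n|M}=\prod_iK(y_i|x_i)$. Under $\mathrm{H}_2$, the distribution of $(Y^n,V^k)$ is $P_{Y^n}P_V^k$. Following \cite{tw,zc}, we condition on a correct decision:
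\begin{equation}
\tP(m,y^n,v^k):=e^{kc}\,P(m,y^n,v^k)\,\phi(y^n,v^k).\label{tilt}
\end{equation}
Write $\tE$ for expectation under $\tP$, and define
\begin{align}
\iota&:=\frac1k\tE\Big[\log\frac{\prod_iK(Y_i|X_i)}{P_{Y^n}(Y^n)}\Big], & \sfD&:=D(\tP_{MY^n}\|P_{MY^n}),\\
\sfD_{\rm ch}&:=D(\tP_{Y^n|M}\|P_{Y^n|M}|\tP_M), & \sfD_Y&:=D(\tP_{Y^n}\|P_{Y^n}).
\end{align}
These quantities are finite because $\tP\ll P$, and $\sfD_Y\leq\sfD$.

\subsection{Single Letterize the Source}

\begin{lemma}\label{lem:source}
There is a source law for which $g:=c-d$ satisfies
\begin{equation}
kg\geq\sfD\geq kr+\sfD_{\rm ch},\qquad g\geq E-b,\qquad g\geq E-b+a-\iota.\label{source}
\end{equation}
\end{lemma}
The proof, in Appendix~\ref{app:source}, uses a chain rule decomposition of the kind found in \cite{takeuchi,wj}.

It remains to find a channel law such that
\begin{equation}
n\delta\leq\sfD_{\rm ch},\qquad k\iota\leq n(j+\gamma),\qquad k\iota\leq n(j-\Delta)+\sfD.\label{goal}
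\end{equation}
Indeed, \eqref{source} and \eqref{goal} show that $g$ is at least each of the four terms in \eqref{Phi}, with $n/k$ in place of $\tau$. Hence $c\geq F_1(E;K,n/k)$. If \eqref{goal} holds with $\Delta$ replaced by $0$, then likewise $c\geq F_\fb(E;K,n/k)$.

Both $F_1$ and $F_\fb$ are non-increasing in $\tau$. To see this, add a value of $S$ at which $X=x_0(S)$ and $Y\sim K(\cdot|X)$. This value contributes zero to $(\delta,j,\gamma,\Delta)$, so its weight scales all four parameters by any chosen factor in $(0,1]$. We may thus replace $n/k$ by $\tau$.

\subsection{Protocols with Feedback}
Let $J$ be uniform on $[n]$ and independent of everything else. Put $S=(J,Y^{J-1})$, and let $T$ be the distribution of $(S,X_J,Y_J)$ under $\tP$. Choose $x_0(s)$ to maximize $D(T_{Y|S=s}\|K(\cdot|x))$ over $x$.

Since $(X_i,Y^{i-1})$ is a function of $(M,Y^{i-1})$, the chain rule and convexity give $n\delta\leq\sfD_{\rm ch}$. Since $H(\tP_{Y^n})=nH_T(Y|S)$, equation \eqref{def:j} gives $k\iota=nj+\sfD_Y$. Each distribution $P_{Y_i|Y^{i-1}=y^{i-1}}$ is a mixture of rows of $K$, so convexity also gives
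\[
\sfD_Y=\sum_{i\in[n]}D(\tP_{Y_i|Y^{i-1}}\|P_{Y_i|Y^{i-1}}|\tP_{Y^{i-1}})\leq n\gamma.
\]
Together with $\sfD_Y\leq\sfD$, this proves \eqref{goal} with $\Delta$ replaced by $0$. Hence $c\geq F_\fb(E)$.

\subsection{Multiletter Bound without Feedback}
From now on there is no feedback. Convexity and data processing give
\begin{equation}
D(\tP_{Y^n|X^n}\|K^n|\tP_{X^n})\leq\sfD_{\rm ch},\qquad D(\tP_{X^nY^n}\|P_{X^n}\times K^n)\leq\sfD.\label{dp}
\end{equation}
Regard the protocol as a single use of the channel $K^n$. Take $S$ constant and $T=\tP_{X^nY^n}$, and choose the idle input that maximizes $\gamma$. As above, $\delta\leq\sfD_{\rm ch}$, $k\iota=j+\sfD_Y$ and $\sfD_Y\leq\gamma$.

Let $\hat T$ attain the minimum in \eqref{def:hat}. Its output marginal is $\tP_{Y^n}$, so
\[
\sfD_Y\leq D(\hat T\|P_{X^n}\times K^n)=D(\tP_{X^n}\|P_{X^n})+\hat\delta=D(\tP_{X^nY^n}\|P_{X^n}\times K^n)-\Delta\leq\sfD-\Delta.
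\]
This proves \eqref{goal} for one use of $K^n$. Since $1/k\leq\tau/n$,
\[
c\geq F_1(E;K^n,1/k)\geq F_1(E;K^n,\tau/n)\geq F_\infty(E).
\]
With Theorem~\ref{thm:ach}, Claim 1) follows.

\subsection{Single Letterize a Binary-Input Channel}
We need a bound on $\tE[-\log P_{Y^n}(Y^n)]$ that contains the single-letter value of $\hat\delta$. A similar optimization over couplings occurs in mismatched decoding~\cite{cn}, where auxiliary receivers have been used to prove converses~\cite{kg}. Here we pass each output symbol through an auxiliary channel and then through its reverse.

Let $\calX'\subseteq\calX$ and $\calY'\subseteq\calY$. A \emph{resampling bound} on $\calX'\times\calY'$ is a tuple $(q,K',\Gamma,\xi,\zeta)$. Here $q$ is a positive distribution on $\calY'$, $K'$ is a channel from $\calX'$ to $\calY'$, $\Gamma$ is a channel with input alphabet $\calY'$, and $\xi,\zeta$ are real functions. We require that
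\begin{equation}
K(y|x)\geq e^{\xi(x)+\zeta(y)}\,(K'\Gamma\Gamma^*)(y|x)\quad\text{on }\calX'\times\calY',\qquad\text{where }\Gamma^*(y|y'):=\frac{q(y)\Gamma(y'|y)}{(q\Gamma)(y')}.\label{resample}
\end{equation}
Outputs $y'$ with $(q\Gamma)(y')=0$ never occur and are discarded.

\begin{lemma}\label{lem:resample}
For each $i\in[n]$, let $(q_i,K_i',\Gamma_i,\xi_i,\zeta_i)$ be a resampling bound on a product set that contains $(X_i,Y_i)$ almost surely under $\tP$. Then
\begin{equation}
\tE[-\log P_{Y^n}(Y^n)]\leq D\Big(\tP_{X^nY^n}\Big\|P_{X^n}\times\prod_iK_i'\Big)-\sum_i\tE\big[\log q_i(Y_i)+\xi_i(X_i)+\zeta_i(Y_i)\big].
\end{equation}
\end{lemma}

Lemma~\ref{lem:resample} holds for every channel. The next lemma is where binary input is used. We write $\delta(T)$ and $\hat\delta(T)$ for the parameters of a distribution $T$ on $\calX\times\calY$, with $S$ constant.

\begin{lemma}\label{lem:binary}
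Let $\calX=\{0,1\}$, and let $T\ll p\times K$ have marginals $p$ and $q$. There is a resampling bound $(q,K',\Gamma,\xi,\zeta)$ on $\operatorname{supp}p\times\operatorname{supp}q$ such that $T':=p\times K'$ has marginals $p$ and $q$, and
\begin{gather}
\bbE_T[\log K(Y|X)]\leq\bbE_{T'}[\log K(Y|X)],\label{b1}\\
\delta(T')\leq\bbE_T\Big[\log\frac{K'(Y|X)}{K(Y|X)}\Big]\leq\delta(T),\label{b2}\\
\bbE_T[\xi(X)+\zeta(Y)]=-\hat\delta(T').\label{b3}
\end{gather}
\end{lemma}
The two lemmas are proved in Appendices~\ref{app:resample} and~\ref{app:binary}.

Suppose that $|\calX|=2$. Apply Lemma~\ref{lem:binary} to each $T_i:=\tP_{X_iY_i}$ to obtain $T_i'$, $K_i'$ and $q_i$. Define a channel law by taking $S$ uniform on $[n]$, with $(X,Y)\sim T_i'$ given $S=i$. Let $x_0(i)$ maximize $D(q_i\|K(\cdot|x))$. We check the three parts of \eqref{goal}.

First, by \eqref{b2}, subadditivity of conditional entropy and \eqref{dp},
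\[
n\delta\leq\sum_i\delta(T_i)\leq D(\tP_{Y^n|X^n}\|K^n|\tP_{X^n})\leq\sfD_{\rm ch}.
\]
Second, \eqref{def:j} and \eqref{b1} give
\begin{equation}
k\iota\leq nj-\sum_iH(q_i)+\tE[-\log P_{Y^n}(Y^n)].\label{iota}
\end{equation}
By Jensen's inequality,
\[
\tE[-\log P_{Y^n}(Y^n)]\leq\max_{x^n}\tE[-\log K^n(Y^n|x^n)]=\sum_iH(q_i)+n\gamma,
\]
so $k\iota\leq n(j+\gamma)$. Third, \eqref{dp} and \eqref{b2} give
\[
D\Big(\tP_{X^nY^n}\Big\|P_{X^n}\times\prod_iK_i'\Big)=D(\tP_{X^nY^n}\|P_{X^n}\times K^n)-\sum_i\bbE_{T_i}\Big[\log\frac{K_i'}{K}\Big]\leq\sfD-n\delta.
\]
Lemma~\ref{lem:resample} and \eqref{b3} now yield
\[
\tE[-\log P_{Y^n}(Y^n)]\leq\sfD-n\delta+\sum_iH(q_i)+n\hat\delta.
\]
Substituting into \eqref{iota} gives $k\iota\leq n(j-\Delta)+\sfD$. Hence $c\geq F_1(E)$. By Claim 1), $F_\infty\geq F_1$, and the reverse inequality holds by definition.

If $K$ has rank at most two, its rows lie on a line, so all of them are mixtures of two rows. Let $K_0$ be the restriction of $K$ to those two inputs. A stochastic encoder for $K_0$ can simulate every input of $K$, so the two channels have the same $F^*$. Restricting the inputs cannot decrease $F_1$. Therefore
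\[
F_\infty(E;K,\tau)=F_\infty(E;K_0,\tau)=F_1(E;K_0,\tau)\geq F_1(E;K,\tau),
\]
which proves Claim 2).

\subsection{Compare the Two Single-Letter Expressions}
Feedback can be ignored, so Claim 1) gives $F_\fb\leq F_\infty\leq F_1$. For any pair of laws, $\Phi\leq\Phi_\fb+\tau\Delta/2$ and $\tau\Delta\leq\tau\delta\leq\Phi_\fb$. This proves Claim 4).

Now let $K$ be factorizable. Given a channel law, replace $T$ by a minimizer $\hat T$ in \eqref{def:hat}. The expectation of $\log K(Y|X)=\log A(X)+\log B(Y)$ does not change, so neither does $j$. The parameter $\gamma$ is also unchanged, $\delta$ does not increase, and $\Delta$ becomes $0$. The new value of $\Phi$ is thus at most the old value of $\Phi_\fb$. Hence $F_1\leq F_\fb$, which proves Claim 3).

\section{Conclusion}
\label{sec:conc}
We determined the strong converse exponent for testing against independence over a noisy channel, with a memoryless privacy mechanism and a randomized detector. The formula is single-letter for channels of rank at most two, for factorizable channels, and for all channels with feedback. For other channels it is regularized, and Proposition~\ref{prop} limits how far it can be simplified. It remains open which further channels satisfy $F_\infty=F_1$. Our proof gives this equality for any channel for which the conclusion of Lemma~\ref{lem:binary} holds.

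\appendices

\section{Proof of Theorem~\ref{thm:ach}}
\label{app:ach}
Fix a source law and a channel law. It suffices to achieve $\Phi$ without feedback and $\Phi_\fb$ with feedback, since the first result can then be applied to $(K^\ell,\tau/\ell)$. Let $g=\Phi-d$ or $g=\Phi_\fb-d$, respectively. Put $I:=I_T(X;Y|S)=j+\delta$ and
\[
\rho:=\min\{a,\,g-\tau\delta\},\qquad R:=a-\rho,\qquad\sigma:=g-\tau\delta-\rho.
\]
Then $r\leq\rho\leq a$, so $0\leq R\leq I_Q(W;Z)$. Also $\sigma\geq0$, and $\sigma=0$ whenever $R>0$.

We use $\nu:=\lfloor\sqrt n\rfloor$ channel blocks, each of length $\nu$. Approximate $Q$ by $k$-types and $T$ by $\nu$-types with the same supports, and keep the names $Q$ and $T$. All parameters other than $\hat\delta$ converge. By compactness, $\hat\delta$ is lower semicontinuous, which is the direction we need. We use the standard estimates for type classes~\cite[Chapter 2]{ck}. Their polynomial factors, multiplied over all blocks, amount to $e^{o(k)}$.

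\emph{Source code.} Let $N=\lceil e^{kR}\rceil$, and choose words $w(1),\ldots,w(N)$ of type $Q_W$. The index $\mathsf I$ is the least $i$ for which $(w(i),Z^k)$ has type $Q_{WZ}$, and $\mathsf I=0$ if there is none. The union bound gives $\Pr\{\mathsf I\neq0\}\dle e^{k(R-a)}=e^{-k\rho}$.

A uniformly random word of type $Q_W$ has the required joint type with a given sequence of type $Q_Z$ with probability $\pi\doteq e^{-kI_Q(W;Z)}$. So $N$ independent words cover that sequence with probability at least $\frac12\min\{1,N\pi\}\doteq e^{-k(\rho-r)}$. The type class of $Q_Z$ has probability $\doteq e^{-kr}$. We can therefore fix the words so that $\Pr\{\mathsf I\neq0\}\doteq e^{-k\rho}$.

\emph{Channel code.} Fix $s^\nu$ of type $T_S$, to be used in every block. For each $i\in[N]$, draw the blocks of a codeword $x(i)$ independently and uniformly among the sequences that have joint type $T_{SX}$ with $s^\nu$. Say that $x(i)$ \emph{matches} in a block if $s^\nu$, that block of $x(i)$, and that block of the output have joint type $T$.

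If $\mathsf I=0$, the transmitter sends the idle block $(x_0(s_1),\ldots,x_0(s_\nu))$ throughout. Otherwise it sends $x(\mathsf I)$. With feedback, it switches permanently to the idle block after the first block in which $x(\mathsf I)$ fails to match.

\emph{Detector.} The detector looks for an $i$ such that $x(i)$ matches in all blocks and $(w(i),V^k)$ has type $Q_{WV}$. If one exists, it declares $\mathrm{H}_1$ with probability $e^{-k\sigma}$. Otherwise it declares $\mathrm{H}_2$.

\emph{Correct decision.} Assume $\mathrm{H}_1$ and condition on a value of $Z^k$ with $\mathsf I=i\neq0$. The triple $(w(i),Z^k,V^k)$ has type $Q$ with probability $\doteq e^{-kd}$. Independently, $x(i)$ matches in all blocks with probability $\doteq e^{-k\tau\delta}$. Thus, for every channel codebook,
\[
1-\beta_1\dge e^{-k(\rho+d+\tau\delta+\sigma)}=e^{-k(g+d)}.
\]

\emph{Type-II error.} Let $\mathcal G$ be the event that every output block has joint type $T_{SY}$ with $s^\nu$. Given $\mathsf I=0$, its probability is $\dle e^{-k\tau\gamma}$, and is zero if $\gamma=\infty$. Given any nonzero index and no feedback, summing over joint types shows that its probability is $\dle e^{-k\tau\hat\delta}$.

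With feedback, split $\mathcal G$ according to the first block, if any, in which the transmitted codeword fails to match. Each earlier block matches, which has probability at most $e^{-\nu\delta}$. Each later block has idle input, so it has the required output type with probability at most $e^{-\nu\gamma}$. Hence $\mathcal G$ has probability at most $(\nu+1)e^{-\nu(\nu-1)\min\{\delta,\gamma\}}$. Put $\delta':=\hat\delta$ without feedback and $\delta':=\min\{\delta,\gamma\}$ with feedback.

Given any value of $\mathsf I$ other than $i$, the codeword $x(i)$ is independent of $Y^n$. It then matches in all blocks with probability $\doteq e^{-k\tau I}$ on $\mathcal G$, and with probability zero off $\mathcal G$. Under $\mathrm{H}_2$, the sequence $V^k$ is independent of all of this, and $(w(i),V^k)$ has type $Q_{WV}$ with probability $\doteq e^{-kb}$. Summing over $i$ and averaging over the channel codebook gives
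\[
\bbE[\beta_2]\dle e^{-k(\sigma+b)}\Big(e^{-k(\rho+\tau\delta)}+e^{k(R-\tau I-\tau\gamma)}+1\{R>0\}\,e^{k(R-\rho-\tau I-\tau\delta')}\Big).
\]
The last term is absent when $R=0$ because then $N=1$. The three terms have exponents
\[
g+b,\qquad g+b-a+\tau(j+\gamma),\qquad 2g+b-a+\tau(j-\delta+\delta'),
\]
where the third uses $\sigma=0$. By the definition of $g$, the first two are at least $E$. So is the third, both without feedback and with feedback when $\delta'=\delta$. In the remaining case $\delta'=\gamma$, and the third term is at most the second.

Some codebook therefore has $\beta_2\leq e^{-kE+o(k)}$. Multiplying $\phi$ by a further factor $e^{-o(k)}$ gives $\beta_2\leq e^{-kE}$ and preserves the exponent of $1-\beta_1$.

\section{Proof of Lemma~\ref{lem:source}}
\label{app:source}
Use the mechanism of the protocol. Let $J$ be uniform on $[k]$ and independent of everything else, and put $W=(J,Y^n,Z^{J-1},V^{J-1})$. Let $Q$ be the distribution of $(W,Z_J,V_J)$ under $\tP$. By convexity, further conditioning in the first argument cannot decrease a conditional divergence. The chain rule therefore gives
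\begin{align}
D(\tP_{Z^k}\|P_Z^k)&\geq kr, & D(\tP_{V^k|MY^n}\|P_{V|Z}^k|\tP_{MY^n})&\geq kd,\label{s1}\\
D(\tP_{V^k|Y^n}\|P_V^k|\tP_{Y^n})&\leq kb, & D(\tP_{Z^kV^k|Y^n}\|P_{ZV}^k|\tP_{Y^n})&=k(a+d).\label{s2}
\end{align}
Let $u:=\tE[-\log\phi]\geq0$. From \eqref{tilt}, $kc=u+D(\tP\|P)$. Also $\beta_2\geq\tE[P_{Y^n}P_V^k\phi/\tP_{Y^nV^k}]$, so Jensen's inequality and \eqref{s2} give
\begin{equation}
kE\leq u+D(\tP_{Y^nV^k}\|P_{Y^n}P_V^k)\leq u+\sfD_Y+kb.\label{s3}
\end{equation}

Expand $D(\tP\|P)$ with $(M,Y^n)$ first. By \eqref{s1}, $kg\geq u+\sfD$ and $\sfD=D(\tP_M\|P_M)+\sfD_{\rm ch}\geq kr+\sfD_{\rm ch}$. Since $\sfD\geq\sfD_Y$, inequality \eqref{s3} then gives $g\geq E-b$.

Now expand $D(\tP\|P)$ with $Y^n$ first. Since $P=P_{MV^k}P_{Y^n|M}$, data processing and \eqref{s2} give
\[
D(\tP\|P)=\sfD_Y+D(\tP_{MV^k|Y^n}\|P_{MV^k}|\tP_{Y^n})-k\iota\geq\sfD_Y+k(a+d-\iota).
\]
Hence $kg\geq u+\sfD_Y+k(a-\iota)$, and \eqref{s3} gives $g\geq E-b+a-\iota$.

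\section{Proof of Lemma~\ref{lem:resample}}
\label{app:resample}
We may assume that the divergence in the statement is finite. In this proof $x,y,y'$ denote sequences, $q,K',\Gamma$ denote products over $i$, and $\xi,\zeta$ denote sums over $i$. Define
\[
\mu(y'):=\sum_xP_{X^n}(x)e^{\xi(x)}(K'\Gamma)(y'|x),
\]
where $x$ ranges over the product of the given input sets. Multiply \eqref{resample} over $i$ and sum against $P_{X^n}$. For $y$ in the support of $\tP_{Y^n}$, this gives
\[
P_{Y^n}(y)\geq e^{\zeta(y)}\sum_{y'}\mu(y')\Gamma^*(y|y')=e^{\zeta(y)}q(y)\sum_{y'}\Gamma(y'|y)\frac{\mu(y')}{(q\Gamma)(y')}.
\]
Take logarithms, apply Jensen's inequality to the last sum, and average over $\tP_{Y^n}$:
\begin{align*}
\tE[\log P_{Y^n}(Y^n)-\log q(Y^n)-\zeta(Y^n)]
&\geq D(\tP_{Y^n}\Gamma\|q\Gamma)-D(\tP_{Y^n}\Gamma\|\mu)\\
&\geq-D\big(\tP_{X^nY^n}\|(e^{\xi}P_{X^n})\times K'\big)\\
&=\tE[\xi(X^n)]-D(\tP_{X^nY^n}\|P_{X^n}\times K').
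\end{align*}
The second step drops a non-negative divergence and applies data processing, which holds for non-negative measures by the log-sum inequality. Rearranging proves the lemma.

\section{Proof of Lemma~\ref{lem:binary}}
\label{app:binary}
Let $\Pi$ be the set of couplings of $p$ and $q$ that are absolutely continuous with respect to $p\times K$. Let $\Pi'\subseteq\Pi$ consist of those under which the mean of $\log K(Y|X)$ is at least $\bbE_T[\log K(Y|X)]$. Both sets are compact and convex, and both contain $T$. Let $\hat T=p\times\hat K$ and $T'=p\times K'$ minimize $D(\cdot\|p\times K)$ over $\Pi$ and $\Pi'$, respectively.

Then \eqref{b1} holds by construction. The Pythagorean inequality for the projection onto a convex set~\cite{csiszar} states that $\delta(T)\geq D(T\|T')+\delta(T')$. Since $\bbE_T[\log(K'/K)]=\delta(T)-D(T\|T')$, this proves \eqref{b2}.

Describe a coupling by its posterior $m(y)=\Pr\{X=1|Y=y\}$ for $y\in\operatorname{supp}q$. Let $\calY_+$ be the set of those $y$ with $K(y|0)K(y|1)>0$. Outside $\calY_+$, absolute continuity fixes the value $m(y)\in\{0,1\}$. On $\calY_+$, the only constraint is that $\sum_{y\in\calY_+}q(y)m(y)$ equals a fixed number $\bar m$.

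\emph{Degenerate case.} If $\bar m\in\{0,q(\calY_+)\}$, then $\Pi=\{T\}$ and $X$ is a function $x(Y)$ of $Y$. Take $\Gamma$ to be the identity, $\xi=0$, and $\zeta(y)=\log[K(y|x(y))/K'(y|x(y))]$. Then \eqref{resample} and \eqref{b3} hold.

\emph{The form of $\hat T$.} Suppose now that $0<\bar m<q(\calY_+)$, so that $p$ has full support. On $\calY_+$, put $\lambda(y):=\log[K(y|1)/K(y|0)]$. Up to constants on $\Pi$, the mean of $\log K$ is $\sum_{\calY_+}qm\lambda$, and the divergence from $p\times K$ is $-\sum_{\calY_+}q\,(h(m)+m\lambda)$. The minimizer $\hat m$ over $\Pi$ therefore satisfies
\[
\log\frac{\hat m(y)}{1-\hat m(y)}=\lambda(y)+\theta\qquad(y\in\calY_+)
\]
for some real $\theta$. Consequently, for all $y\in\operatorname{supp}q$,
\[
\hat T(x,y)=\frac{q(y)K(y|x)e^{\theta x}}{K(y|0)+e^\theta K(y|1)}.
\]
Thus $K(y|x)=e^{\xi(x)+\zeta(y)}\hat K(y|x)$ for suitable real functions $\xi$ and $\zeta$. The mean of $\xi(X)+\zeta(Y)$ is the same under all couplings, which proves \eqref{b3}. It also shows that the coupling in $\Pi$ with posterior $m$ has divergence
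\begin{equation}
\delta(\hat T)+\sum_{y\in\calY_+}q(y)D_{\rm b}(m(y)\|\hat m(y))\label{pyth}
\end{equation}
from $p\times K$. It remains to find $\Gamma$ with $K'\Gamma\Gamma^*=\hat K$.

\emph{The posteriors cross once.} Let $m'$ be the posterior of $T'$. If $m'=\hat m$, take $\Gamma$ to be the identity. Otherwise the subsets $\mathcal A=\{m'>\hat m\}$ and $\mathcal B=\{m'<\hat m\}$ of $\calY_+$ are both nonempty, because $m'$ and $\hat m$ have the same mean.

We claim that $\lambda(y_1)\geq\lambda(y_2)$ for all $y_1\in\mathcal A$ and $y_2\in\mathcal B$. If not, decrease $q(y_1)m'(y_1)$ and increase $q(y_2)m'(y_2)$ by the same small amount. This raises the mean of $\log K$, so the new coupling lies in $\Pi'$. It also moves both posterior values toward $\hat m$, so it strictly decreases \eqref{pyth}. This contradicts the choice of $T'$.

Since $\hat m$ is increasing in $\lambda$, there is a number $m_0$ such that $m'>\hat m\geq m_0$ on $\mathcal A$ and $m'<\hat m\leq m_0$ on $\mathcal B$. Hence
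\begin{equation}
\hat m(y)=(1-\epsilon(y))\,m'(y)+\epsilon(y)\,m_0\label{mix}
\end{equation}
for some $\epsilon(y)\in[0,1]$, with $\epsilon(y)=0$ outside $\mathcal A\cup\mathcal B$.

\emph{The erasure channel.} Let $\Gamma$ replace $y$ by a new symbol $*$ with probability $\epsilon(y)$, and keep $y$ otherwise. Consider the chain $X\to Y\to Y'\to Y''$ with input $p$ and channels $K',\Gamma,\Gamma^*$. Averaging \eqref{mix} over $q$ gives $\sum_yq(y)\epsilon(y)(m'(y)-m_0)=0$, so $\Pr\{X=1|Y'=*\}=m_0$. An unerased value $Y'=y$ has posterior $m'(y)$.

Finally, $Y''\sim q$, and the conditional distribution of $Y'$ given $Y''$ is $\Gamma$. By \eqref{mix}, $\Pr\{X=1|Y''=y\}=\hat m(y)$. Thus $(X,Y'')\sim\hat T$, that is, $K'\Gamma\Gamma^*=\hat K$.

\section{Proof of Corollary~\ref{cor}}
\label{app:cor}
If $E\leq E_0$, take $Q$ optimal in \eqref{E0} and $T=p\times K$ with $p$ capacity-achieving. Then $r=d=\delta=\Delta=0$, $b=E_0$ and $a\leq\tau j$. Hence $\Phi=0$, and both exponents vanish.

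For the other direction we need a continuity estimate. Let $\imath$ be the information density of a distribution $P'_{AB}$, where $B$ takes at most $N$ values. If $D(Q'\|P')\leq\eta$, then
\begin{equation}
|\bbE_{Q'}[\imath]-I_{P'}(A;B)|\leq3\sqrt{N\eta}+2\eta.\label{cont}
\end{equation}
Indeed, $\bbE_{P'}[e^{\imath}]\leq N$ and $\bbE_{P'}[e^{-\imath}]\leq1$, so $\bbE_{P'}[e^{|\imath|}]\leq2N$. For $|t|\leq1/2$,
\[
e^{t\imath}\leq1+t\imath+\tfrac12t^2\imath^2e^{|\imath|/2}\leq1+t\imath+\tfrac98t^2e^{|\imath|}.
\]
Thus $\log\bbE_{P'}[e^{t\imath}]\leq tI_{P'}(A;B)+vt^2$, where $v=9N/4$. The variational inequality
\begin{equation}
\bbE_{Q'}[\psi]\leq D(Q'\|P')+\log\bbE_{P'}[e^{\psi}],\label{dv}
\end{equation}
applied to $\psi=\pm t\imath$, bounds the left side of \eqref{cont} by $\eta/t+vt$ for $0<t\leq1/2$. For $\eta>0$, the choice $t=1/(2+\sqrt{v/\eta})$ proves \eqref{cont}. The case $\eta=0$ is trivial.

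Now take any two laws, and put $c:=\Phi_\fb$ and $\eta:=r+d$. By the definition of $\Phi_\fb$,
\[
\eta+\tau\delta\leq c,\qquad E\leq b-|a-\tau j|^++2c.
\]
Let $P':=P_{ZV}Q_{W|Z}$, so that $D(Q\|P')=\eta$. Then
\begin{align*}
b&=\bbE_Q\Big[\log\frac{P'_{V|W}}{P_V}\Big]+D(Q_{V|W}\|P'_{V|W}|Q_W)\leq I_{P'}(W;V)+3\sqrt{|\calV|\eta}+3\eta,\\
a&\geq\bbE_Q\Big[\log\frac{P'_{Z|W}}{P_Z}\Big]\geq I_{P'}(W;Z)-3\sqrt{|\calZ|\eta}-2\eta,\\
j&\leq\bbE_T\Big[\log\frac{K(Y|X)}{(T_XK)(Y)}\Big]\leq C+3\sqrt{|\calY|\delta}+2\delta.
\end{align*}
The last line uses $D(T_{XY}\|T_X\times K)\leq\delta$. Furthermore,
\[
I_{P'}(W;V)-|I_{P'}(W;Z)-\tau C|^+\leq E_0.
\]
This is clear if $I_{P'}(W;Z)\leq\tau C$. Otherwise, erase $W$ independently with probability $1-\tau C/I_{P'}(W;Z)$. The result is feasible in \eqref{E0}, and the loss in $I(W;V)$ is at most $I_{P'}(W;Z)-\tau C$ because $I_{P'}(W;V)\leq I_{P'}(W;Z)$.

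Combining these bounds gives $E\leq E_0+A_0\sqrt c+7c$. Taking the infimum over laws,
\[
E\leq E_0+A_0\sqrt{F_\fb(E)}+7F_\fb(E).
\]
Hence $F_\infty(E)\geq F_\fb(E)>0$ for $E>E_0$. If a protocol has $\beta_1\leq\varepsilon$ and $\beta_2\leq e^{-kE}$, then Theorem~\ref{thm:main} gives $F_\fb(E)\leq\frac1k\log\frac1{1-\varepsilon}$, and \eqref{put} follows.

\section{Proof of \eqref{ex1} and \eqref{ex2}}
\label{app:ex}
Take $Z=U$ and $S$ constant. Let each of $Q_{WZ}$ and $T_{XY}$ be the joint distribution of two uniform bits that differ with probability $t$. Then
\[
r=d=\hat\delta=0,\quad a=b=I_t,\quad\delta=\Delta=D_t,\quad j=I_t-D_t,\quad\gamma=D_{\rm b}(1/2\|p).
\]
Substitution gives $F_\infty(I_t)\leq D_t$ and \eqref{ex2}.

For the lower bound, consider a protocol without feedback as in Section~\ref{sec:proof}, where now $n=k$. Let $K'(y|x)=K(y|x)^{1+s}/z_s$, which is the BSC with crossover probability $t<p$. Let $q$ be uniform, and let $\Gamma$ be the erasure channel that keeps its input with probability $(1-2p)/(1-2t)$. Then $K'\Gamma\Gamma^*=K$, so Lemma~\ref{lem:resample} applies with $\xi=\zeta=0$.

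Put $\lambda:=\tE[\log K^n(Y^n|X^n)]$ and $\sfD':=D(\tP_{X^nY^n}\|P_{X^n}\times(K')^n)$. The lemma gives $k\iota\leq\lambda+k\log2+\sfD'$, and \eqref{dp} gives $0\leq\sfD'\leq\sfD-s\lambda+k\log z_s$. Since $s\leq1$ and $\sfD\leq kc$, it follows that $s\iota\leq s\log2+\log z_s+c$.

By \eqref{source} and $b\leq a+d$, we also have $c\geq E-\iota$. Hence $(1+s)c\geq s(E-\log2)-\log z_s$. The identity $(1+s)D_t=-sh(t)-\log z_s$ turns this into \eqref{ex1}.

\section{Proof of Proposition~\ref{prop}}
\label{app:graph}
Let $\calN(\omega)$ be the closed neighborhood of the vertex $\omega\in[m]$. Put $\kappa=1/(2m)$, $N=\lceil2m^2/\eta^3\rceil$, $\calX=[m]\times[N]$ and $\calY=\calX\cup\{*\}$. For $x=(\omega,i)$ and $y=(\omega',i')$, let
\[
K(y|x)=\frac{\kappa}{N}1\{\omega'\in\calN(\omega)\}+\kappa\eta\,1\{y=x\},
\]
and give the remaining probability to $*$. Let $\delta_0:=-\log(\kappa(\eta+1/N))$. Let $U=V$ be uniform on $\calZ=\calX$, and take $L=\log(mN)$, $\tau=1$ and $E=\log(mN/\kappa)$.

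\emph{Upper bounds.} Let $\mathcal I$ be a maximum independent set of $G^{\boxtimes\ell}$, and put $\mathcal C=\mathcal I\times[N]^\ell$. For $K^\ell$, take $S$ constant, $X=Y$ uniform on $\mathcal C$, and $x_0\in\mathcal C$. Then $\delta=\ell\delta_0$ and $j=\log|\mathcal C|-\ell\delta_0$. Also $\gamma=\infty$, because $\mathcal I$ is independent and $|\mathcal I|\geq2$.

For each $x\in\mathcal C$ we have $K^\ell(\mathcal C|x)=(\kappa(1+\eta))^\ell$, so $\hat\delta\geq-\ell\log(\kappa(1+\eta))$. Take $W=Z=U$ uniform, so that $r=d=0$ and $a=b=\log(mN)$. Then $E-b\leq\delta_0$, and \eqref{Phi} gives
\[
F_1(E;K^\ell,1/\ell)\leq\delta_0+\frac12\log\frac{m(1+\eta)}{|\mathcal I|^{1/\ell}}.
\]
Taking the infimum over $\ell$, or taking $\ell=1$, gives the two upper bounds.

\emph{Lower bounds.} Define
\[
\Psi_\ell:=\sup_P\sum_{x,y}\frac{P(x)K^\ell(y|x)^2}{(PK^\ell)(y)},
\]
where $P$ ranges over distributions on $\calX^\ell$ and the sum is over pairs with $P(x)K^\ell(y|x)>0$. We claim that $j-\Delta\leq\log\Psi_\ell$ for every channel law for $K^\ell$.

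Since $j-\Delta$ is an average over $S$, we may take $S$ constant. Let $T$ have marginals $p$ and $q$. Introduce multipliers $\xi(x)$ for the input constraint in \eqref{def:hat}. The minimax theorem, followed by the substitution $P\propto pe^\xi$, gives
\[
\hat\delta=\sup_\xi\Big\{\bbE_p[\xi]+D\big(q\|(pe^\xi)K^\ell\big)\Big\}=\sup_P\big\{D(q\|PK^\ell)-D(p\|P)\big\},
\]
where $P$ has the same support as $p$. Therefore
\[
j-\Delta=\sup_P\Big\{\bbE_T\Big[\log\frac{K^\ell(Y|X)}{(PK^\ell)(Y)}\Big]-D(T\|P\times K^\ell)\Big\},
\]
and the claim follows from \eqref{dv}. The last term in \eqref{Phi} and $b\leq a+d$ now give
\begin{equation}
2F_1(E;K^\ell,1/\ell)\geq E-\frac1\ell\log\Psi_\ell.\label{psi}
\end{equation}

To bound $\Psi_\ell$, fix a pair $(x,y)$ in the sum. Let $\omega\in[m]^\ell$ be the vertex word of $x$, and let $B=\{i:y_i=x_i\}$. Let $\calN_B(\omega)$ be the set of words $\omega'$ with $\omega_i'\in\calN(\omega_i)$ for $i\in B$ and $\omega_i'=\omega_i$ for $i\notin B$.

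If the vertex word of $x'$ lies in $\calN_B(\omega)$, then $K(y_i|x_i')\geq\kappa/N$ for $i\in B$, and $K(y_i|x_i')\geq K(y_i|x_i)$ for $i\notin B$. Put $\Lambda:=Ne^{-2\delta_0}/\kappa$, and write $P$ also for the distribution of the vertex word. Then
\begin{equation}
\frac{K^\ell(y|x)^2}{(PK^\ell)(y)}\leq\frac{\Lambda^{|B|}\prod_{i\notin B}K(y_i|x_i)}{P(\calN_B(\omega))}.\label{ratio}
\end{equation}

The sets $\calN_B(\omega)$ are the closed neighborhoods of a graph with independence number $m^{\ell-|B|}\alpha(G^{\boxtimes|B|})$. By the weighted Caro--Wei inequality, $\sum_{\omega:P(\omega)>0}P(\omega)/P(\calN_B(\omega))$ is at most this number. To see this, give the vertices independent exponential clocks with rates $P(\omega)$. The vertices that ring first in their closed neighborhoods form an independent set, and the sum is its expected size.

Summing \eqref{ratio} over $y$ and averaging over $x$ therefore gives
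\[
\Psi_\ell\leq\sum_{B\subseteq[\ell]}\Lambda^{|B|}\alpha(G^{\boxtimes|B|})m^{\ell-|B|}\leq(\Lambda\Theta(G)+m)^\ell,\qquad\Psi_1\leq\Lambda\alpha(G)+m.
\]
Finally, $\Lambda\geq\kappa N\eta^2\geq m/\eta$ and $E-\log\Lambda=2\delta_0+\log m$. Substituting into \eqref{psi} and using $\log(1+\eta)\leq\eta$ proves both lower bounds.

\end{document}
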